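# A Short Proof of the Scaled Partial Envelope Limit Theorem under a Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Huang and Zhu (2023) state that, for normal errors and a nondegenerate design with vanishing leverages, the scaled partial envelope estimator is asymptotically normal with covariance $H(H^TJH)^\dagger H^T=V_1+V_2$. We show that this statement fails at certain parameter values, and give a short proof of it at every value where it is true. The proof uses one likelihood identity, Lindeberg's theorem and Pythagoras' theorem. The valid parameter values are characterized by a tangency condition. This condition holds almost everywhere and has a simple sufficient criterion. For independent, identically distributed errors with finite fourth moments, the same argument gives $\sqrt n$ consistency at every parameter value, and asymptotic normality under the tangency condition.

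*Key words and phrases:* Asymptotic normality; Overparameterization; Partial envelope model; Scaled envelope model; Tangent cone.

## 1. Introduction

Consider the regression of a response $Y\in\mathbb R^r$ on non-stochastic predictors $X_1\in\mathbb R^{p_1}$ and $X_2\in\mathbb R^{p_2}$,
$$Y=\alpha+\beta_1X_1+\beta_2X_2+\varepsilon, \tag{1.1}$$
where $\varepsilon$ has mean zero and covariance $\Sigma>0$. The parameters of interest are $\beta_1$ and $\Sigma$.

The envelope model of Cook, Li and Chiaromonte (2010) gains efficiency by placing the regression coefficients in a reducing subspace of $\Sigma$. Su and Cook (2011) imposed this structure on $\beta_1$ alone, and Cook and Su (2013) allowed the responses to be rescaled. Zhang, Huang and Zhu (2023), cited below as ZHZ, combined the two extensions. Their main result, Proposition 2 of the accepted manuscript, gives the limit law of the maximum likelihood estimator under normal errors. Their Proposition 3 concerns non-normal errors.

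Limit theorems for envelopes are customarily deduced from Proposition 4.1 of Shapiro (1986) on overparameterized minimum discrepancy estimation. ZHZ list that paper among their references, but their proofs are in a supplement that we have not seen. Shapiro's theorem requires regularity of the parameterization and several conditions on the discrepancy. Osumi, Okazaki and Kawano (2026) observe, in a related model, that one of these conditions fails on the positive definite cone, and they restrict the parameters to a compact set.

A second route is the tangent cone theory begun by Chernoff (1954); see Geyer (1994), van der Vaart (1998, Theorem 7.12) and Drton (2009). Its general theorems take consistency as a hypothesis and rest on a uniform local expansion of the likelihood. We borrow from this theory the idea of viewing a constrained estimator as an approximate projection.

In the present model neither general theory is needed. The likelihood ratio is an explicit sum of nonnegative terms, from which consistency, the rate and the quadratic approximation can be read together. Comparison with a single competitor then identifies the limit. The argument never requires the estimated scales or subspace to converge. It needs no compactness assumption, constant rank theorem, implicit differentiation of the estimator, or empirical process bound.

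We depart from the printed statement in one respect. ZHZ assert the limit at every parameter value, and Remark 1 shows that no estimator can have this property. We prove the limit under a condition that is also necessary, so every true instance of their Proposition 2 is covered. The excluded values form a null set.

Section 2 recalls the model, and Section 3 describes the estimator. Section 4 states the results, and Section 5 comments on them. All proofs follow in the Supplementary Materials, where Sections S1 and S2 contain the whole proof of the limit theorem.

## 2. Scaled partial envelope model

Fix a dimension $u_1$. The model is (1.1) with
$$\beta_1=\Lambda\beta_{1,o},\quad \Sigma=\Lambda\Sigma_o\Lambda,\qquad \beta_{1,o}=\Gamma\eta,\quad \Sigma_o=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2.1}$$
Here $\Lambda=\operatorname{diag}(1,\lambda_2,\dots,\lambda_r)>0$, the matrix $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $u_1$ columns, $\eta\in\mathbb R^{u_1\times p_1}$, and $\Omega,\Omega_0>0$. The constituent parameters $\phi=(\Lambda,\eta,\Gamma,\Gamma_0,\Omega,\Omega_0)$ range over a smooth manifold $\Phi$.

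We identify a pair $(b,S)$, where $S$ is symmetric, with the vector $\{\operatorname{vec}(b)^T,\operatorname{vech}(S)^T\}^T$. Write (2.1) as $\theta=(\beta_1,\Sigma)=g(\phi)$, and put $\mathcal M=g(\Phi)$.

The errors $\varepsilon_1,\dots,\varepsilon_n$ are independent copies of $\varepsilon$. Let $x_i$, denoted $(R_{1|2})_i$ by ZHZ, be the $i$th residual from the least squares regression of $X_1$ on $(1,X_2)$. Thus $\sum_ix_i=0$. The design conditions are those of ZHZ:
$$\Delta_n=\frac1n\sum_{i=1}^nx_ix_i^T\to\Delta>0,\qquad \max_{i\le n}p_{1,ii}=\max_{i\le n}x_i^T(n\Delta_n)^{-1}x_i\to0. \tag{2.2}$$
The limit $\Delta$ is their $\Sigma_{R_{1|2}}$. Its positivity is implicit in their use of the inverse Fisher information.

## 3. Maximum likelihood estimators and identifiability

### 3.1 Maximum likelihood estimators

Let $\tilde\theta=(\tilde\beta_1,\tilde\Sigma)$ consist of the least squares coefficient and the residual covariance matrix, with divisor $n$. After maximization over $\alpha$ and $\beta_2$, the normal log-likelihood at $(b,S)$ is, up to a constant,
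$$\ell_n(b,S)=-\frac n2\log|S|-\frac n2\operatorname{tr}\big[S^{-1}\{\tilde\Sigma+(\tilde\beta_1-b)\Delta_n(\tilde\beta_1-b)^T\}\big].$$
Suppose that $\tilde\Sigma>0$, and let $\mu_1,\dots,\mu_r>0$ be the eigenvalues of $S^{-1}\tilde\Sigma$. Then $F_n=2\{\ell_n(\tilde\theta)-\ell_n\}$ satisfies
$$F_n(b,S)=n\operatorname{tr}\{S^{-1}(\tilde\beta_1-b)\Delta_n(\tilde\beta_1-b)^T\}+n\sum_{j=1}^r(\mu_j-1-\log\mu_j). \tag{3.1}$$
The last sum is the familiar loss of James and Stein (1961).

Throughout, $\hat\theta=(\hat\beta_1,\hat\Sigma)$ is any estimator with values in $\mathcal M$ such that
$$F_n(\hat\theta)\le\inf_{\mathcal M}F_n+o_p(1). \tag{3.2}$$
Every maximum likelihood estimator qualifies, whether or not it is unique. Estimators satisfying (3.2) also exist when the infimum is not attained.

### 3.2 Parameter identifiability

The first two moments of the data determine $\theta$. They need not determine $\phi$, a possibility that ZHZ expressly allow. For example, let $r\ge2$ and $u_1=1$, and for $\omega>0$ take
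$$(\Gamma,\Gamma_0)=I_r,\quad \eta=(1,0,\dots,0),\quad \Omega=1,\quad \Omega_0=\omega I_{r-1},\quad \lambda_2=\dots=\lambda_r=\omega^{-1/2}. \tag{3.3}$$
For every $\omega$, the envelope has dimension one, $\Sigma=I_r$, and $\beta_1$ has a one in position $(1,1)$ and zeros elsewhere.

## 4. Theoretical properties of the scaled partial envelope estimator

Let $E_r$ be the expansion matrix, so that $\operatorname{vec}(S)=E_r\operatorname{vech}(S)$. Let $C_r=E_r^\dagger$ be its Moore–Penrose inverse. The Fisher information is
$$J=\operatorname{bdiag}\{\Delta\otimes\Sigma^{-1},\ \tfrac12E_r^T(\Sigma^{-1}\otimes\Sigma^{-1})E_r\}.$$
Lengths, distances and orthogonality of pairs refer to the norm $\|v\|^2=v^TJv$, that is,
$$\|(b,S)\|^2=\operatorname{tr}(\Sigma^{-1}b\Delta b^T)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}S)^2\}. \tag{4.1}$$
Let $J_o$ be $J$ with $\Sigma_o$ in place of $\Sigma$, and let $D_\Lambda$ be the matrix of the map $(b,S)\mapsto(\Lambda b,\Lambda S\Lambda)$. By (4.1), $D_\Lambda^TJD_\Lambda=J_o$.

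The gradient matrix of the model is $H=D_\Lambda\{h_o\operatorname{diag}(\lambda_2,\dots,\lambda_r)^{-1},\,G_o\}$. Here $h_o$ has columns $(e_je_j^T\beta_{1,o},\ e_je_j^T\Sigma_o+\Sigma_oe_je_j^T)$ for $j=2,\dots,r$, where $e_j$ is the $j$th coordinate vector, and
$$G_o=\begin{pmatrix}I_{p_1}\otimes\Gamma&\eta^T\otimes I_r&0&0\\0&2C_r(\Gamma\Omega\otimes I_r-\Gamma\otimes\Gamma_0\Omega_0\Gamma_0^T)&C_r(\Gamma\otimes\Gamma)E_{u_1}&C_r(\Gamma_0\otimes\Gamma_0)E_{r-u_1}\end{pmatrix}.$$

The space $\mathcal T=\operatorname{span}(H)$ is the range of the derivative of $g$ at $\phi$. To check this, note that the first block of $H$ is the derivative in the scales. Along curves in $\Phi$, with $B=\Gamma_0^T\dot\Gamma=-\dot\Gamma_0^T\Gamma$, the derivatives of $(\beta_{1,o},\Sigma_o)$ are the pairs
$$\big(\Gamma a+\Gamma_0B\eta,\ \ \Gamma W\Gamma^T+\Gamma_0W_0\Gamma_0^T+U+U^T\big),\qquad U=\Gamma_0(B\Omega-\Omega_0B)\Gamma^T, \tag{4.2}$$
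with arbitrary $a,B$ and arbitrary symmetric $W,W_0$. These pairs form $\operatorname{span}(G_o)$: apply its second block column to $\operatorname{vec}(\Gamma_0B+\Gamma B')$, and absorb the terms in $B'$ into $a$ and $W$.

Put $A_o=\{I-G_o(G_o^TJ_oG_o)^\dagger G_o^TJ_o\}h_o$ and
$$V=H(H^TJH)^\dagger H^T,$$
$$V_1=D_\Lambda A_o(A_o^TJ_oA_o)^\dagger A_o^TD_\Lambda^T,\qquad V_2=D_\Lambda G_o(G_o^TJ_oG_o)^\dagger G_o^TD_\Lambda^T.$$
These are the matrices of ZHZ. (Their manuscript writes a column selection matrix $L$ both inside $h_o$ and after it. We apply it once, as the dimensions require.) The orthogonal projection onto $\mathcal T$ is $P=VJ$.

The tangency condition says that $H$ accounts for every direction in which the model approaches $\theta$:
$$\operatorname{dist}(\theta'-\theta,\mathcal T)=o(\|\theta'-\theta\|)\quad\text{as }\theta'\to\theta\text{ within }\mathcal M. \tag{T}$$

**Proposition 1.** *Assume (2.1), (2.2) and (3.2), with independent, identically distributed errors that have finite fourth moments.*

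*(i) At every $\phi$, we have $\hat\theta-\theta=O_p(n^{-1/2})$ and $V=V_1+V_2$.*

*(ii) If (T) holds, then*
$$\sqrt n(\hat\theta-\theta)=P\sqrt n(\tilde\theta-\theta)+o_p(1)\xrightarrow{d}N(0,P\Xi P^T),$$
*where $\Xi=\operatorname{bdiag}[\Delta^{-1}\otimes\Sigma,\ \operatorname{var}\{\operatorname{vech}(\varepsilon\varepsilon^T)\}]$.*

*(iii) For normal errors, $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V)$ if and only if (T) holds.*

**Remark 1.** Condition (T) cannot be dropped. In (3.3), take $\Delta=I_{p_1}$, so that $J$ is diagonal. By (4.2), $\mathcal T$ consists of the pairs $(b,S)$ with
$$S_{j1}=(1-\omega)b_{j1},\qquad b_{jk}=0\qquad(j,k\ge2).$$
The columns of $h_o$ add nothing, since they change only diagonal entries of $S$. Both $b_{21}$ and $S_{21}$ have weight one in (4.1). Hence the variance that $V$ assigns to the $(2,1)$ coefficient is
$$\{1+(1-\omega)^2\}^{-1}.$$
This equals $1/2$ for $\omega=2$ and $1/5$ for $\omega=3$, although the data have the same distribution in both cases. No estimator can have both limits.

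The next result shows how little (T) excludes. It is not used in proving Proposition 1.

**Proposition 2.** *(i) Condition (T) holds if $\operatorname{rank}(\eta)=u_1$ and the only diagonal matrices commuting with $\Gamma\Gamma^T$ are multiples of $I_r$.*

*(ii) For all $r$, $p_1$ and $u_1$, condition (T) holds outside a subset of $\Phi$ of measure zero.*

**Remark 2.** The commutation requirement in (i) is met whenever $\Gamma\Gamma^T$ has no zero entry. For $u_1=1$, the whole criterion says that no row of $\beta_1$ vanishes. It holds with probability one for the randomly generated parameters in the simulations of ZHZ.

## 5. Concluding remarks

Under (T), the scaled partial envelope estimator is, to first order, the orthogonal projection of the least squares estimator onto $\operatorname{span}(H)$. The formula $V=V_1+V_2$ splits this projection into two orthogonal parts. The limit argument uses only the smoothness of $g$, so it applies to other smooth constraints on $(\beta_1,\Sigma)$ that satisfy (T). Taking $p_2=0$ gives the corresponding results for the scaled envelope model. When (T) fails, we have established the rate of convergence but have not described the limit law.

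## Supplementary Materials

### S1. Two lemmas

The assumptions of Proposition 1 are in force, and $z_n=\sqrt n(\tilde\theta-\theta)$. The first lemma is the classical limit theorem for least squares (compare Huber, 1973), included for completeness.

**Lemma 1.** *We have $z_n\xrightarrow{d}N(0,\Xi)$. For normal errors, $\Xi=J^{-1}$.*

*Proof.* Let $\mathbf E$ have rows $\varepsilon_i^T$, and let $\Pi$ be the hat matrix of (1.1). Then $n\tilde\Sigma=\mathbf E^T\mathbf E-\mathbf E^T\Pi\mathbf E$. The last term is nonnegative definite with mean $\operatorname{rank}(\Pi)\Sigma$, so it is $O_p(1)$. Therefore
$$z_n=n^{-1/2}\sum_{i=1}^n\big(\varepsilon_ix_i^T\Delta_n^{-1},\ \varepsilon_i\varepsilon_i^T-\Sigma\big)+o_p(1).$$
The two components of the normalized sum are uncorrelated because $\sum_i x_i=0$, and its covariance tends to $\Xi$.

Any linear functional of this sum has the form $\sum_ia_{ni}^T\xi_i$, where the $\xi_i=(\varepsilon_i,\varepsilon_i\varepsilon_i^T-\Sigma)$ are independent, identically distributed, centered and square integrable. By (2.2), $\sum_i|a_{ni}|^2=O(1)$ and $\max_i|a_{ni}|\to0$. Lindeberg's theorem gives the limit.

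For normal errors, $\operatorname{var}(\frac12\varepsilon^T\Sigma^{-1}S\Sigma^{-1}\varepsilon)=\frac12\operatorname{tr}\{(\Sigma^{-1}S)^2\}$ for every symmetric $S$. This is the lower block of $J\Xi J=J$, and the upper block is immediate. ∎

In particular, $\tilde\Sigma>0$ with probability tending to one, and we work on this event.

**Lemma 2.** *Let $\theta_n=(b_n,S_n)$ be random with $S_n>0$, and put $v_n=\sqrt n(\theta_n-\theta)$. If either $F_n(\theta_n)$ or $v_n$ is $O_p(1)$, then so is the other, and*
$$F_n(\theta_n)=\|z_n-v_n\|^2+o_p(1).$$

*Proof.* Suppose that $F_n(\theta_n)=O_p(1)$. All terms in (3.1) are nonnegative, so each is $O_p(1)$. Since
$$\mu-1-\log\mu\ge\tfrac14\min\{(\mu-1)^2,1\}\qquad(\mu>0),$$
we get $\mu_j=1+O_p(n^{-1/2})$. The symmetric matrix $\tilde\Sigma^{-1/2}S_n\tilde\Sigma^{-1/2}$ has eigenvalues $1/\mu_j$, so $S_n-\tilde\Sigma=O_p(n^{-1/2})$. Now $S_n^{-1}$ and $\Delta_n$ have positive definite limits, so the first term of (3.1) gives $b_n-\tilde\beta_1=O_p(n^{-1/2})$. Thus $v_n=O_p(1)$.

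Conversely, suppose that $v_n=O_p(1)$. The numbers $\mu_j-1$ are the eigenvalues of $S_n^{-1}(\tilde\Sigma-S_n)=O_p(n^{-1/2})$. Hence
$$n\sum_j(\mu_j-1-\log\mu_j)=\frac n2\sum_j(\mu_j-1)^2+o_p(1)=\frac n2\operatorname{tr}\big[\{S_n^{-1}(\tilde\Sigma-S_n)\}^2\big]+o_p(1).$$
Substitute this in (3.1). Replacing $S_n^{-1}$ and $\Delta_n$ by their limits costs $o_p(1)$, and leaves $\|z_n-v_n\|^2$ by (4.1). ∎

### S2. Proof of Proposition 1

Write $w_n=\sqrt n(\hat\theta-\theta)$.

*Part (i).* By (3.2) and Lemma 2, $F_n(\hat\theta)\le F_n(\theta)+o_p(1)=O_p(1)$. Lemma 2 then gives $w_n=O_p(1)$.

For the decomposition, which goes back to Cook and Su (2013), note that $\mathcal T$ is the sum of $\operatorname{span}(D_\Lambda A_o)$ and $\operatorname{span}(D_\Lambda G_o)$. Since $D_\Lambda^TJD_\Lambda=J_o$ and $A_o^TJ_oG_o=0$, these spaces are orthogonal, and the projections onto them are $V_1J$ and $V_2J$. Hence $VJ=V_1J+V_2J$, and $V=V_1+V_2$.

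*Part (ii).* Let $\theta_n\in\mathcal M$ be any competitor with $v_n=\sqrt n(\theta_n-\theta)=O_p(1)$. By (3.2) and Lemma 2,
$$\|z_n-w_n\|^2\le\|z_n-v_n\|^2+o_p(1). \tag{S.1}$$

Write $g$ in a chart centered at $\phi$, and compose it with a linear right inverse of its derivative. This gives a map $\gamma$ from a neighborhood of zero in $\mathcal T$ into $\mathcal M$, with $\gamma(v)=\theta+v+o(\|v\|)$. The competitor $\theta_n=\gamma(Pz_n/\sqrt n)$ is defined with probability tending to one, and has $v_n=Pz_n+o_p(1)$.

By (T) and part (i), $w_n=Pw_n+o_p(1)$. Pythagoras' theorem and (S.1) now give
$$\|Pw_n-Pz_n\|^2=\|z_n-Pw_n\|^2-\|z_n-Pz_n\|^2\le o_p(1).$$
Thus $w_n=Pz_n+o_p(1)$, and Lemma 1 gives the limit.

*Part (iii).* Under (T) and normality, the covariance in (ii) is $PJ^{-1}P^T=VJV=V$. This completes the proof of the limit theorem.

For the converse, suppose that (T) fails. Then there are $\theta^{(k)}\in\mathcal M$ with $0<t_k=\|\theta^{(k)}-\theta\|\to0$ and $(\theta^{(k)}-\theta)/t_k\to v$, where $d=\operatorname{dist}(v,\mathcal T)>0$. Use $\theta^{(k)}$ as the competitor at sample size $n_k=\lceil t_k^{-2}\rceil$, which we may assume is strictly increasing. Along these sample sizes, (S.1) and the triangle inequality give
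$$\|w_n-v\|\le2\|z_n-v\|+o_p(1).$$
The limit law of $z_n$ is nonsingular, so $\Pr(\|z_n-v\|<d/4)$ has a positive limit. Hence $\liminf_k\Pr(\|w_{n_k}-v\|\le3d/4)>0$. This closed ball is disjoint from $\mathcal T$, which carries the law $N(0,V)$. By the portmanteau theorem, $w_n$ does not converge to that law. ∎

### S3. Proof of Proposition 2

*Part (i).* The linear map $D_\Lambda^{-1}$ preserves $\mathcal M$, and carries $\theta$ and $\mathcal T$ to their values at $\Lambda=I_r$. We may therefore assume that $\Lambda=I_r$. Then $R=\Gamma\Gamma^T$ is the Euclidean projection onto $\operatorname{span}(\beta_1)$, and it commutes with $\Sigma$.

Let $\theta'=(\beta_1',\Sigma')=g(\phi')$ and $\delta=\|\theta'-\theta\|\to0$. It suffices to show that $\phi'$ can be chosen within $O(\delta)$ of $\phi$. Taylor's formula then gives $\operatorname{dist}(\theta'-\theta,\mathcal T)=O(\delta^2)$.

For small $\delta$, the matrix $\beta_1'$ has rank exactly $u_1$. Thus $\operatorname{span}(\beta_1')=\operatorname{span}(\Lambda'\Gamma')$, and the Euclidean projection onto this space is $R'=R+O(\delta)$. Put $N=(\Lambda')^{-2}$. By (2.1), $\Sigma'N\Lambda'\Gamma'=\Lambda'\Gamma'\Omega'$, so $(I-R')\Sigma'NR'=0$. Replacing $R'$ and $\Sigma'$ by $R$ and $\Sigma$, and multiplying by $\Sigma^{-1}$, we obtain
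$$(I-R)(N-I)R=(I-R)NR=O(\delta\|N\|_F),$$
where $\|\cdot\|_F$ is the Frobenius norm.

If $K$ is diagonal and $(I-R)KR=0$, then $KR=RKR=RK$ by symmetry, so $K$ is a multiple of $I$. The linear map $K\mapsto(I-R)KR$ is therefore injective on diagonal matrices whose first entry is zero. Since $N-I$ is such a matrix, $\|N-I\|_F=O(\delta\|N\|_F)$. It follows that $N=I+O(\delta)$ and $\Lambda'=I+O(\delta)$.

The projection onto $\operatorname{span}(\Gamma')=\operatorname{span}\{(\Lambda')^{-1}\beta_1'\}$ is now $R+O(\delta)$. Project $\Gamma$ onto this space and $\Gamma_0$ onto its orthogonal complement, and orthonormalize. This gives new bases $(\Gamma',\Gamma_0')=(\Gamma,\Gamma_0)+O(\delta)$. In these bases, the coordinates $\eta',\Omega',\Omega_0'$ of $(\Lambda')^{-1}\beta_1'$ and $(\Lambda')^{-1}\Sigma'(\Lambda')^{-1}$ are within $O(\delta)$ of $\eta,\Omega,\Omega_0$, as required.

*Part (ii).* We use the following standard fact (Bochnak, Coste and Roy, 1998, Sections 2.2 and 9.1; see also Drton, 2009, Section 3.1). A polynomial image of a semialgebraic set is a finite disjoint union of smooth embedded manifolds, called strata. They can be chosen so that a stratum meeting the closure of a different stratum has strictly smaller dimension than that stratum.

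Apply this to $\mathcal M=g(\Phi)$, and let $k$ be the largest dimension of a stratum. Every $k$-dimensional stratum is then open in $\mathcal M$. The analytic manifold $\Phi$ has two connected components, distinguished by $\det(\Gamma,\Gamma_0)$. Changing the sign of a column shows that each component maps onto $\mathcal M$, so we may work on either one.

The preimage of a $k$-dimensional stratum is open and maps onto that stratum. By Sard's theorem, the derivative of $g$ has rank $k$ somewhere. By analyticity, it has rank at least $k$ almost everywhere.

Near any point where the rank is at least $k$, there is a linear map $\pi$ into $\mathbb R^k$ for which $\pi\circ g$ is a submersion. The strata of dimension below $k$ have null images under $\pi$, and a null set has a null preimage under a submersion. Countably many such neighborhoods cover these points. Hence, for almost every $\phi$, we have $\dim\mathcal T\ge k$ and $\theta$ lies in a $k$-dimensional stratum.

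Near such a $\theta$, the set $\mathcal M$ coincides with that stratum. Its tangent space at $\theta$ contains $\mathcal T$ and has dimension $k$, so it equals $\mathcal T$. This gives (T). ∎
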